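# Local Convergence of the Column-Updating Method with Skipped Updates in Place of Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Local Convergence of the Column-Updating Method with Skipped Updates in Place of Restarts.** Martínez proved local linear convergence of his column-updating method when boundedly many updates separate consecutive restarts. We show that full updates need not be counted if their residual ratio is not much worse than the $n-1$ preceding ratios. For $n\ge3$, the number $n-1$ cannot be replaced by $n-2$. Skipping the other updates, and those with a bad pivot, gives an implementation without restarts. Near a root with nonsingular, Hölder continuous Jacobian, it converges with R-order greater than one, in every dimension and from every nonsingular initial matrix (on which the neighborhood depends). Its matrices converge as well.

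*AMS Subject Classification:* 65H10.

*Key words:* Nonlinear systems, Quasi-Newton methods, column updating, restarts.

**Lokale Konvergenz des Spaltenaufdatierungsverfahrens mit ausgelassenen Aufdatierungen statt Neustarts.** Ein Test der Residuen und des Pivotelements ersetzt die Neustarts im Verfahren von Martínez. Nahe einer Nullstelle mit regulärer, Hölder-stetiger Jacobi-Matrix ergibt sich für jede reguläre Startmatrix lokale Konvergenz mit R-Ordnung größer als eins.

## 1. Introduction

We consider the problem $F(x)=0$, where $F:D\subset\mathbb R^n\to\mathbb R^n$ and $n\ge2$. Writing $F_k=F(x^k)$, a Quasi-Newton method computes

$$s^k=-B_k^{-1}F_k,\qquad x^{k+1}=x^k+s^k,\qquad y^k=F_{k+1}-F_k, \tag{1}$$

and normally chooses $B_{k+1}$ so that $B_{k+1}s^k=y^k$. The method of Martínez [6] changes a single column of $B_k$, which makes it cheap to update a factorization.

Unlike Broyden's update ([1]), a column update may multiply the error in $B_k$ by a factor greater than one. The local linear convergence theorem of [6] therefore requires a restart every $m$ iterations, with a matrix close to the Jacobian at the solution. The same paper asks whether a general convergence result exists for an implementation without restarts.

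The theory was continued by Gomes-Ruggiero and Martínez [3], by Martínez [7] and, for the inverse variant, by Lopes and Martínez [5]; see also the survey [8]. The published results known to us are of three kinds: local convergence with restarts, R-superlinear convergence when convergence is assumed, and local convergence without restarts for $n=2$. The greedy and random methods of Ye, Lin and Zhang [11] need no restarts, but they use derivatives of $F$.

In this paper we identify the updates for which restarts are needed. Put

$$\varphi_k=\|F_k\|,\qquad \rho_k=\varphi_{k+1}/\varphi_k .$$

Given a tolerance $\kappa\ge1$, as large as desired, we call iteration $k$ *$\kappa$-regular* if

$$(\rho_k/\kappa)^\kappa\le\rho_{k-t}\qquad\text{for }1\le t\le\min\{k,n-1\}. \tag{2}$$

We prove that, near the solution, any number of regular updates of a whole column do essentially no more harm than $2n-1$ arbitrary ones. This gives Theorem 2.1, which contains the theorem of [6].

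The definition in [6] allows an update to be skipped. Using only this freedom and the choice of the column, we obtain an implementation that is never restarted (Theorem 2.2). It retains the linear convergence of [6] when $B_0$ is close to the Jacobian. For an arbitrary nonsingular $B_0$ it converges locally with R-order greater than one, and $\sum\|B_{k+1}-B_k\|<\infty$.

The proofs rest on a perturbed form of the mechanism behind Gay's theorem that rank-one secant methods solve linear systems in $2n$ steps ([2]; see also O'Leary [10]). Skipping updates is an established device (see [4]), and so is guarding against singular updates (see [9]). Our contribution is the test (2) and the resulting control of the matrices over infinitely many iterations.

Section 2 contains the convergence theorems. Section 3 gives two examples, the first of which shows that the memory $n-1$ in (2) cannot be shortened. Section 4 discusses the scope of the results.

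## 2. Local Convergence Theorems

**General Hypotheses:** As in [6], $D$ is open and convex, $F\in C^1(D)$, $F(x^*)=0$, $J=F'(x^*)$ is nonsingular, and

$$\|F'(x)-J\|\le K\|x-x^*\|^p\qquad(x\in D)$$

for some $K,p>0$. All norms are 2-norms. In the proofs we take $x^*=0$, so that $\|F(x)-Jx\|\le K\|x\|^{1+p}$.

**The Method of [6]:** Fix $\alpha\in(0,1/\sqrt n)$. After the step (1), choose $j$ with $|s^k_j|>\alpha\|s^k\|$ and a set of rows $I_k\subset\{1,\dots,n\}$. To obtain $B_{k+1}$, add $(F_{k+1})_i/s_j^k$ to the entry $(i,j)$ of $B_k$ for each $i\in I_k$.

We call the iteration *null* if $I_k=\emptyset$, and *full* if $I_k=\{1,\dots,n\}$. In the full case

$$B_{k+1}=B_k+F_{k+1}w_k^T,\qquad w_k=e_j/s_j^k,\qquad w_k^Ts^k=1. \tag{3}$$

If $F_{k+1}=0$ the run stops, and we put $x^i=x^{k+1}$, $B_i=B_k$ for $i>k$. The arguments below apply up to that point, and the assertions are trivial afterwards. So we assume that all residuals are nonzero.

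For $\Lambda\ge1$, let $\mathcal B(\Lambda)$ be the compact set of matrices with $\|B\|\le\Lambda$ and $\|B^{-1}\|\le\Lambda$. Fix a ball $\Omega\subset D$ around $0$ on which $\|F(x)\|\le1$ and $\|F(x)-Jx\|\le\|x\|/(2\|J^{-1}\|)$.

We call iteration $k$ *$\Lambda$-controlled* if $B_k\in\mathcal B(\Lambda)$ and $\|x^k\|\le\varepsilon_\Lambda$. Here $\varepsilon_\Lambda>0$ is so small that these conditions imply $x^k,x^{k+1}\in\Omega$. For such an iteration, $\|x^k\|$, $\|s^k\|$ and $\varphi_k$ are within constant factors of each other, and

$$\rho_k\le C,\qquad F_{k+1}=F_k+Js^k+h^k,\qquad\|h^k\|\le C\varphi_k^{1+p}. \tag{4}$$

The letter $C$ denotes constants that depend only on $F$ and on the fixed parameters of the statement at hand. They never depend on the run or on $k$.

Define the polynomials

$$A_k(z)=(1-z)B_k+zJ,$$
$$\pi_k(z)=\det A_k(z)=\sum_i\pi_{k,i}z^i,\qquad q_k(z)=\operatorname{adj}(A_k(z))F_k=\sum_iq_{k,i}z^i,$$

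and their tails

$$P_k(d)=\sum_{i\ge d}|\pi_{k,i}|,\qquad Q_k(d)=\sum_{i\ge d}\|q_{k,i}\|.$$

Note that $P_k(n+1)=Q_k(n)=0$.

**Lemma 2.1:** *Let iteration $k$ be $\Lambda$-controlled, and null or full. Then $\varphi_{k+1}\le CQ_{k+1}(0)$ and, for $d\ge0$,*

$$Q_{k+1}(d)\le Q_k(d+1)+C\varphi_k\big(P_k(d+1)+\varphi_k^p\big). \tag{5}$$

*If the iteration is null, then $P_{k+1}=P_k$. If it is full, then*

$$P_{k+1}(d)\le P_k(d)+C\rho_k, \tag{6}$$
$$P_{k+1}(d)\le P_k(d+1)+C\big(Q_k(d)/\varphi_k+\varphi_k^p\big). \tag{7}$$

*Proof:* We use the identities

$$\operatorname{adj}(A+uv^T)u=\operatorname{adj}(A)u,\qquad\det(A+uv^T)=\det A+v^T\operatorname{adj}(A)u.$$

The first shows that $q_{k+1}=\operatorname{adj}(A_k)F_{k+1}$ for both kinds of iteration. Hence $Q_{k+1}(0)\le C\varphi_{k+1}$. Taking $z=0$ gives $\varphi_{k+1}\le CQ_{k+1}(0)$.

By (1) and (4), $A_k(z)s^k=-F_k+z(F_{k+1}-h^k)$. Multiplying by $\operatorname{adj}(A_k)$, we get

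$$zq_{k+1}=q_k+\pi_ks^k+z\operatorname{adj}(A_k)h^k. \tag{8}$$

Comparing the coefficients of $z^{i+1}$ for $i\ge d$ gives (5).

For a full iteration, the second identity gives $\pi_{k+1}=\pi_k+(1-z)w_k^Tq_{k+1}$. Since $\|w_k\|\le C/\varphi_k$, this proves (6). Substituting (8) and using $w_k^Ts^k=1$, we obtain

$$z\pi_{k+1}=\pi_k+(1-z)w_k^Tq_k+z(1-z)w_k^T\operatorname{adj}(A_k)h^k .$$

The same comparison of coefficients gives (7). □

The next lemma takes the place of bounded deterioration. Its constants do not depend on the number of iterations.

**Lemma 2.2:** *Given $\Lambda,\alpha,\kappa$ and $\sigma\in(0,1)$, there are $\gamma,\nu_0\in(0,1)$ with the following property. Let iterations $a,\dots,b-1$ be $\Lambda$-controlled, each being either null, or full and $\kappa$-regular. Suppose that*

$$\varphi_k^p\le\nu\sigma^{k-a}\quad(a\le k<b),\qquad 0<\nu\le\nu_0 .$$

*Then at most $2n-1$ of the full iterations have $\rho_k>\nu^{2\gamma}$. The sum of $\rho_k$ over the other full iterations is at most $\nu^\gamma$.*

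*Proof:* Let $U$ be the set of full iterations in $[a,b)$, and put

$$\mathcal N(\eta)=\#\{k\in U:\rho_k>\eta\},\qquad S(\eta)=\sum_{k\in U,\ \rho_k\le\eta}\rho_k .$$

Let $M=\kappa(n-1)$ and $g=2M+4$.

For $1\le d\le n$ and $k-(n-d)\ge a$, repeated use of (5) gives

$$Q_k(d)\le C\sum_{t=1}^{n-d}\varphi_{k-t}\big(P_{k-t}(d+t)+\varphi_{k-t}^p\big).$$

If $k\in U$, then (2) and $\rho_k\le C$ imply

$$\varphi_{k-t}/\varphi_k\le(\kappa/\rho_k)^{\kappa t}\le C\rho_k^{-M}\qquad(0\le t\le n-d).$$

Write

$$T_k(d)=\sum_{t=1}^{n-d}P_{k-t}(d+t)+\sum_{t=0}^{n-d}\varphi_{k-t}^p .$$

For these $k\in U$, (7) yields

$$P_{k+1}(d)\le C\rho_k^{-M}\big(P_k(d+1)+T_k(d)\big). \tag{9}$$

Similarly, if $k\in U$ and $k-(n-1)\ge a$, then $\varphi_{k+1}\le CQ_{k+1}(0)$ and (5) yield

$$\rho_k^{M+1}\le C\big(P_k(1)+T_k(1)\big). \tag{10}$$

*Step 1.* Let $0<\eta\le\eta_*$, where $\eta_*\le1/2$ is a sufficiently small constant, and put $\eta_d=\eta^{g^d}$. Suppose that, for some $k_0\ge a$,

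$$S(\eta_d)\le\eta_d^{1/2}\quad(1\le d\le n),\qquad\varphi_k^p\le\eta_{n+1}^{1/2}\quad(k_0\le k<b). \tag{11}$$

We claim that at most $2n-1$ indices $k\in U$ with $k\ge k_0$ have $\rho_k>\eta$.

Suppose there are $2n$ such indices. Call the first, third, …, $(2n-1)$-th of them $\tau_n<\tau_{n-1}<\dots<\tau_1$, so that $\tau_d\ge\tau_{d+1}+2$. Let $C_1$ be the constant in (6). We show, for $d=n,n-1,\dots,1$, that

$$P_k(d)\le(1+C_1)\eta_d^{1/2}\qquad(\tau_d<k\le b). \tag{12}$$

Assume this for the larger values of $d$, and recall that $P_k(n+1)=0$. Let $i\in U$ satisfy $i\ge\tau_d$ and $\rho_i>\eta_d$; the index $\tau_d$ is one such $i$. Then $i-(n-d)\ge k_0$, and $i-t>\tau_{d+t}$ for $1\le t\le n-d$. Hence $P_i(d+1)+T_i(d)\le C\eta_{d+1}^{1/2}$, and (9) gives

$$P_{i+1}(d)\le C\eta_d^{g/2-M}=C\eta_d^2\le\eta_d .$$

Given $k>\tau_d$, take the last such $i$ before $k$. By (6), the iterations after it add at most $C_1S(\eta_d)$ to the tail. This proves (12).

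Now let $k>\tau_1$ be the $2n$-th index. By (10)–(12),

$$\rho_k^{M+1}\le C\eta_1^{1/2}=C\eta^{M+2}\le\eta^{M+1}.$$

This contradicts $\rho_k>\eta$ and proves the claim.

*Step 2.* Let $H(\beta)$ be the statement that $S(\xi)\le\xi^{1/2}$ for all $0<\xi\le\beta$. We show that $H(\beta^g)$ implies $H(\beta)$ when $\beta\le\eta_*$.

Assume $H(\beta^g)$. For every $\eta\le\beta$, (11) holds with

$$k_0=a+\left\lceil\frac{g^{n+1}\log\eta}{2\log\sigma}\right\rceil .$$

Step 1 gives $\mathcal N(\eta)\le2n-1+k_0-a\le C\log(1/\eta)$. Therefore, for $\xi\le\beta$,

$$S(\xi)\le\int_0^\xi\mathcal N(\eta)\,d\eta\le C\xi\big(1+\log(1/\xi)\big)\le\xi^{1/2},$$

provided the constant $\eta_*$ is small enough.

Since $U$ is finite, $S$ vanishes near $0$. So $H(\eta_*^{g^i})$ holds for large $i$. Descending in $i$, we obtain $H(\eta_*)$.

*Step 3.* Take $\gamma=g^{-(n+1)}$, define $\nu_0$ by $\nu_0^{2\gamma}=\eta_*$, and let $\eta=\nu^{2\gamma}$. Then $\eta_{n+1}^{1/2}=\nu$, so (11) holds with $k_0=a$. Thus $\mathcal N(\eta)\le2n-1$ and $S(\eta)\le\nu^\gamma$. □

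A *restart* is an iteration at which $B_{k+1}$, instead of being obtained from $B_k$, is any matrix with $\|B_{k+1}-J\|\le\delta$. Any other iteration is called *exceptional* unless it is null, or full and $\kappa$-regular.

**Theorem 2.1:** *Let $r\in(0,1)$, $\alpha\in(0,1/\sqrt n)$, $\kappa\ge1$, and let $m\ge0$ be an integer. There are $\varepsilon,\delta>0$ with the following property. Suppose that $\|x^0-x^*\|\le\varepsilon$, that $\|B_0-J\|\le\delta$, and that every finite or infinite stretch of iterations without a restart contains at most $m$ exceptional ones. Then the run is well defined and*

$$\|x^{k+1}-x^*\|\le r\|x^k-x^*\|\qquad(k=0,1,2,\dots).$$

Restarting every $m$ iterations satisfies the hypothesis, which gives the theorem of [6].

*Proof:* Put

$$\Lambda=2\max\{\|J\|,\|J^{-1}\|\},\qquad\delta_1=\frac r{2\Lambda},\qquad L=2n(m+1)-1,\qquad\delta=\frac{\delta_1}{2(1+1/\alpha)^{L}}.$$

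Let $\varepsilon\le\varepsilon_\Lambda$ and $K\varepsilon^p\le\delta_1$. If $\|B_k-J\|\le\delta_1$ and $\|x^k\|\le\varepsilon$, then $B_k\in\mathcal B(\Lambda)$ by the Banach perturbation lemma, and

$$\|x^{k+1}\|=\big\|B_k^{-1}\big((B_k-J)x^k-(F_k-Jx^k)\big)\big\|\le\Lambda(\delta_1+K\varepsilon^p)\|x^k\|\le r\|x^k\| .$$

So it suffices to prove $\|B_b-J\|\le\delta_1$, assuming this for all smaller indices.

Since $F_{k+1}=(J-B_k)s^k+h^k$, every iteration $k<b$ other than a restart satisfies

$$\|B_{k+1}-B_k\|\le\frac{\varphi_{k+1}}{\alpha\|s^k\|}\le\min\Big\{C\rho_k,\ \frac{\|B_k-J\|}{\alpha}+C\varepsilon^p\Big\}. \tag{13}$$

Let $a\le b$ be the last index such that $a=0$ or $B_a$ comes from a restart. The exceptional iterations split $[a,b)$ into at most $m+1$ stretches. For small $\varepsilon$, Lemma 2.2 applies to each of them with $\nu=C\varepsilon^p$ and $\sigma=r^p$.

Hence, apart from at most $m+(m+1)(2n-1)=L$ iterations, the norms of the changes in $B_k$ add up to at most $C\varepsilon^{p\gamma}$. For those $L$ iterations we use the second bound in (13). It follows that

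$$\|B_b-J\|\le(1+1/\alpha)^L(\delta+C\varepsilon^{p\gamma})\le\delta_1$$

if $\varepsilon$ is small enough, independently of $b$. □

**The Nonrestarted Implementation:** Choose any $\kappa_0\ge1$. At iteration $k$, perform (1) and compute $\bar s^k=B_k^{-1}y^k$.

- Suppose that the iteration is $\kappa_k$-regular and that some $j$ satisfies
$$\min\{|s_j^k|,|\bar s_j^k|\}\ge\|s^k\|/\kappa_k. \tag{14}$$
Then perform the full update (3) with any such $j$, and put $\kappa_{k+1}=\kappa_0$.
- Otherwise put $B_{k+1}=B_k$ and $\kappa_{k+1}=2\kappa_k$.

For a full iteration,

$$\det B_{k+1}=(1+w_k^TB_k^{-1}F_{k+1})\det B_k=(\bar s_j^k/s_j^k)\det B_k. \tag{15}$$

The next step is $s^k-\bar s^k$ after a null iteration, and $s_j^k/\bar s_j^k$ times this vector after a full one. Thus each iteration still costs one evaluation of $F$ and one linear solve.

The following lemma extends Gay's $2n$-step estimate ([2]) to runs with null iterations.

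**Lemma 2.3:** *Let iterations $a,\dots,a+N-1$ of the method of [6] be $\Lambda$-controlled, and null or full. Suppose that $[a,a+N-2]$ contains $n$ full iterations, no two of which are consecutive. Then $\varphi_{a+N}\le C\varphi_a^{1+p}$, where $C$ also depends on $N$.*

*Proof:* Put

$$X_k(d)=\varphi_kP_k(d+1)+Q_k(d),\qquad Y_k(d)=\varphi_kP_k(d)+Q_k(d).$$

By Lemma 2.1 and $\varphi_{k+1}\le C\varphi_k$, every iteration satisfies

$$X_{k+1}(d)\le C\big(Y_k(d+1)+\varphi_a^{1+p}\big)\le C\big(X_k(d)+\varphi_a^{1+p}\big).$$

A full iteration also satisfies $Y_{k+1}(d)\le C(X_k(d)+\varphi_a^{1+p})$. Hence, if iteration $k\le a+N-2$ is full and $d\ge1$,

$$X_{k+2}(d-1)\le C\big(X_k(d)+\varphi_a^{1+p}\big).$$

Starting from $X_a(n)=0$, we can lower $d$ once at each of the $n$ given iterations. So $\varphi_{a+N}\le CX_{a+N}(0)\le C\varphi_a^{1+p}$. □

We next show that the implementation cannot skip for long. Put

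$$\kappa^*=(n+2)\max\{1,1/p\},\qquad W_0=3n^2+\lceil\log_2\kappa^*\rceil .$$

**Lemma 2.4:** *For each $\Lambda$ there are $\xi\in(0,1)$ and an integer $W=W(\Lambda)$ such that, after decreasing $\varepsilon_\Lambda$, the following holds. If iterations $a,\dots,b$ of the implementation are $\Lambda$-controlled and null, then*

(i) *$\rho_k>\xi$ for $a+W_0\le k\le b$;*

(ii) *$b-a<W$.*

*Proof:* Let $B=B_a$ and $G=I-B^{-1}J$. For $a\le k\le b$ we have $\kappa_k\ge2^{k-a}$ and

$$x^{k+1}=Gx^k+O(\varphi_k^{1+p}),\qquad s^{k+1}=s^k-\bar s^k=Gs^k+O(\varphi_k^{1+p}). \tag{16}$$

(i) We have $\|\bar s^k-s^k\|=\|B^{-1}F_{k+1}\|\le\Lambda^2\rho_k\|s^k\|$. Take $\xi\le1/(2\sqrt n\Lambda^2)$, and suppose that $\rho_k\le\xi$ and $\kappa_k\ge\kappa^*$. Since $\kappa^*\ge2\sqrt n$, a component of $s^k$ of largest modulus satisfies (14). The iteration is null, so it is not $\kappa_k$-regular. Hence one of the $n-1$ preceding ratios is smaller than $\rho_k^{\kappa^*}$.

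Suppose now that $\rho_{i_0}\le\xi$ for some $i_0\in[a+W_0,b]$. For $0\le l<3n$, let $i_{l+1}$ minimize $\rho_i$ over $i_l-n<i<i_l$. All these indices exceed $a+\log_2\kappa^*+n$. Writing $\lambda_l=\rho_{i_l}$, we therefore have

$$\lambda_{l+1}\le\lambda_l^{\kappa^*}\qquad(0\le l<3n).$$

Let $\det(zI-G)=\sum_{t=0}^nc_tz^{n-t}$, where $c_0=1$. We claim that for each $l\le2n$ there is $d\in\{1,\dots,n\}$ with

$$\lambda_{l+1}^{n+1}\le|c_d|\le C\lambda_l. \tag{17}$$

Write $i=i_l$ and $\lambda=\lambda_{l+1}$, and let $i-n<u\le i$. The ratios $\rho_u,\dots,\rho_i$ are at least $\lambda$, so

$$\varphi_u\le\lambda^{-n}\varphi_{i+1}.$$

Also $i_{l+n}<u\le i_{l+n}+n^2$ and $\varphi_{i_{l+n}}\le1$. Thus $\varphi_u\le C\lambda_{l+n}\le C\lambda^{\kappa^*}$, and so $\varphi_u^p\le C\lambda^{n+1}$. These bounds hold for every such $u$, so (16) gives

$$\|x^v-G^{v-u}x^u\|\le C\lambda\varphi_{i+1}\qquad(u\le v\le i+1). \tag{18}$$

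Let $d\ge0$ be the largest index with $|c_d|\ge\lambda^{n+1}$. By the Cayley–Hamilton theorem,

$$\Big\|\sum_{t=0}^dc_tG^{n-t}x^u\Big\|\le C\lambda^{n+1}\varphi_u\le C\lambda\varphi_{i+1}. \tag{19}$$

If $d=0$, take $u=i+1-n$. Then (18) and (19) give $\varphi_{i+1}\le C\lambda\varphi_{i+1}$, which is impossible for small $\xi$.

So $d\ge1$, and we take $u=i-n+d$. By (18), the term $t=d$ in (19) is $c_dx^i+O(\varphi_{i+1})$. The terms $t<d$ are bounded matrices applied to $G^{n-d+1}x^u=O(\varphi_{i+1})$. Hence $|c_d|\varphi_i\le C\varphi_{i+1}$, which proves (17).

For small $\xi$ we have $C\lambda_{l+2}\le C\lambda_{l+1}^{n+2}<\lambda_{l+1}^{n+1}$. So the $n+1$ intervals (17) with $l=0,2,\dots,2n$ are disjoint. Each contains one of the $n$ numbers $|c_1|,\dots,|c_n|$, a contradiction.

(ii) For $B\in\mathcal B(\Lambda)$ and $\|v\|=1$, consider

$$\max_{0\le t<n}\ \max_j\ \min\big\{|(G^tv)_j|,\ |(G^tv-G^{t+1}v)_j|\big\}. \tag{20}$$

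Suppose that (20) is zero. Then each of the $n$ multiplications by $G$ leaves all nonzero components unchanged. Since $I-G$ is nonsingular, each must change some component, and so it enlarges the support. Then $G^nv$ has at least $n+1$ nonzero components, which is absurd.

By compactness, (20) has a positive lower bound. Apply this with $v=s^k/\|s^k\|$, and use (16) with $\varepsilon_\Lambda$ small. It follows that among any $n$ consecutive iterations in $[a,b]$ there is one, say $i$, with

$$\min\{|s_j^i|,|\bar s_j^i|\}\ge\|s^i\|/C\quad\text{for some }j.$$

So (14) holds at $i$ once $2^{i-a}\ge C$. By (i) and (4), iteration $i$ is also $\kappa_i$-regular once $i\ge a+W_0+n$ and $2^{i-a}\ge C/\xi$. It would then be full. This bounds $b-a$. □

**Theorem 2.2:** *Let $\Lambda,\kappa_0\ge1$, and put $N=n(W_0+n+1)$. There are $\varepsilon,\alpha,\theta,C>0$ with the following property. If $\|x^0-x^*\|\le\varepsilon$ and $B_0\in\mathcal B(\Lambda)$, then the nonrestarted implementation is well defined, it is a run of the method of [6] with parameter $\alpha$, and $x^k\to x^*$. Moreover:*

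(a) *The series $\sum_k\|B_{k+1}-B_k\|$ converges. After removal of at most $2n-1$ terms, its sum is at most $C\|x^0-x^*\|^\theta$. The limit of $B_k$ is nonsingular.*

(b) *We have $\|x^{k+n}-x^*\|=o(\|x^k-x^*\|)$ and, for all large $k$,*
$$\|x^{k+N}-x^*\|\le C\|x^k-x^*\|^{1+p}.$$
*In particular, the R-order is at least $(1+p)^{1/N}$.*

(c) *For each $r\in(0,1)$ there are $\varepsilon',\delta>0$ such that $\|x^0-x^*\|\le\varepsilon'$ and $\|B_0-J\|\le\delta$ imply $\|x^{k+1}-x^*\|\le r\|x^k-x^*\|$ for all $k$.*

*Proof:* We first bound the effect of one update. Suppose that a full iteration $k$ and the null iterations immediately before it are $\Gamma$-controlled. By Lemma 2.4, $\kappa_k\le\kappa_02^{W(\Gamma)}$. By (3), (4), (14) and (15), $\|B_{k+1}\|$ is then bounded, and $|\det B_{k+1}|\ge|\det B_k|/\kappa_k$. Hence

$$B_{k+1}\in\mathcal B(\Gamma^+), \tag{21}$$

where $\Gamma^+\ge\Gamma$ depends only on $\Gamma$, $\kappa_0$ and $F$.

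Define

$$\Lambda_0=2\Lambda,\qquad\Lambda_{i+1}=2\Lambda_i^+,\qquad\bar\Lambda=\Lambda_{2n-1},\qquad\bar\varepsilon=\min_{i\le2n-1}\varepsilon_{\Lambda_i},\qquad W=W(\bar\Lambda).$$

All constants from now on refer to $\bar\Lambda$. We prove by induction that, for small $\varepsilon$,

$$\|x^b\|\le\bar\varepsilon,\qquad B_b\in\mathcal B(\bar\Lambda). \tag{22}$$

Assume (22) for all smaller indices. Every full iteration $k<b$ has $\kappa_k\le\kappa_02^W$, so its column satisfies $|s_j^k|>\alpha\|s^k\|$ for a fixed $\alpha\in(0,1/\sqrt n)$. Let $\kappa$ be a constant exceeding both $\kappa_02^W$ and the bound for $\rho_k$ in (4). Then $(\rho_k/\kappa)^\kappa\le(\rho_k/\kappa_k)^{\kappa_k}$, so every such iteration is $\kappa$-regular.

Each block of $W+2$ iterations before $b$ has a full one among its first $W+1$. With $N_1=n(W+2)$, Lemma 2.3 therefore gives

$$\varphi_{k+N_1}\le C\varphi_k^{1+p}\qquad(k+N_1\le b). \tag{23}$$

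For small $\varepsilon$, this and $\rho_k\le C$ imply

$$\varphi_k\le C\,2^{-k/N_1}\varphi_0\qquad(k\le b). \tag{24}$$

In particular $\|x^b\|\le\bar\varepsilon$.

Now apply Lemma 2.2 with $\nu=C\varphi_0^p$ and $\sigma=2^{-p/N_1}$. Apart from full iterations $k_1<\dots<k_l$, where $l\le2n-1$, the norms of the changes in $B_k$ add up to at most

$$C\varphi_0^{p\gamma}\le1/\bar\Lambda. \tag{25}$$

By the perturbation lemma, a matrix within $1/\bar\Lambda$ of $\mathcal B(\Lambda_i/2)$ lies in $\mathcal B(\Lambda_i)$. Thus $B_k\in\mathcal B(\Lambda_0)$ for $k\le k_1$. By (21), $B_{k_1+1}\in\mathcal B(\Lambda_1/2)$, so $B_k\in\mathcal B(\Lambda_1)$ for $k\le k_2$. Continuing in this way, we get $B_b\in\mathcal B(\Lambda_l)\subset\mathcal B(\bar\Lambda)$.

No condition on $\varepsilon$ depended on $b$, so (22) holds for all $b$. By (24), $x^k\to0$. The iterations excluded in (25) are the full ones with $\rho_k>\nu^{2\gamma}$, a condition independent of $b$. So (22) and (25) prove (a). Lemma 2.2 also shows that $\rho_k\to0$ along the full iterations.

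For (b), let $G=I-(\lim B_k)^{-1}J$, so that $x^{k+1}=Gx^k+o(\|x^k\|)$. Suppose that $\|x^{k+n}\|/\|x^k\|$ is bounded away from zero along a subsequence. We may assume that $x^k/\|x^k\|\to v$ along it. Then $x^{k+t}/\|x^k\|\to G^tv$ for each $t$, and $G^nv\ne0$. As $G$ has order $n$, it follows that $G^tv\neq0$ for all $t$.

Hence $\rho_k,\dots,\rho_{k+W}$ are bounded away from zero along the subsequence. This is a contradiction, because one of these iterations is full. So $\|x^{k+n}\|=o(\|x^k\|)$.

Consequently, from some index on, any $n$ consecutive ratios include one that is at most $\xi$. By Lemma 2.4(i), there are then at most $W_0+n-1$ consecutive null iterations. For large $k$ we may thus replace $W$ by $W_0+n-1$ in the derivation of (23). This proves (b).

For (c), apply what has been proved with $\Lambda=2\max\{\|J\|,\|J^{-1}\|\}$. This gives fixed $\alpha$ and $\kappa$ for which no iteration is exceptional. Theorem 2.1 with $m=0$ completes the proof. □

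## 3. Examples

The first example shows that Theorem 2.1 becomes false, already for $m=0$, if (2) is required only for $t\le n-2$.

**Proposition 3.1:** *Let $n\ge3$ and $\kappa>1$. There is $F\in C^\infty(\mathbb R^n)$ satisfying the General Hypotheses, with $x^*=0$, $J=I$ and $p=1$, for which the following holds. For all $\varepsilon,\delta,A>0$, some run without restarts has $\|x^0\|\le\varepsilon$, $\|B_0-I\|\le\delta$, and reaches an index $k$ with $\|x^{k+1}\|>A\|x^k\|$. Each iteration $i$ of this run is either null, or full with $|s_j^i|$ maximal and*

$$\rho_i^\kappa\le\rho_{i-t}\qquad(1\le t\le n-2).$$

*Proof:* We use the basis

$$u_1=e_1+e_2,\qquad u_2=e_1+e_2+e_3,\qquad u_3=e_1,\qquad u_i=e_i\quad(i\ge4),$$

and put $V_i=\operatorname{span}\{u_1,\dots,u_i\}$. Fix an integer $H>3/(\kappa-1)$. For a large integer $l$, let $\mu=1/l$ and $\omega=\mu^H$. For $0\le\tau\le l$, define a nilpotent matrix $E_\tau$ by

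$$u_1\mapsto0,\qquad u_2\mapsto\omega u_1,\qquad u_3\mapsto\mu u_2-\tau u_1,\qquad u_i\mapsto\mu u_{i-1}\quad(i\ge4).$$

Note that $E_{\tau+\omega}=E_\tau-\omega u_1(e_1-e_2)^T$.

We first describe a *pass* of $n+1$ iterations on an affine map $x\mapsto x-z$, starting with $B=I+E_\tau$. A null iteration multiplies the residual by $G=B^{-1}E_\tau$. On $V_{n-1}$, the matrix $E_\tau$ has the right inverse

$$E^+:\quad u_1\mapsto u_2/\omega,\qquad u_2\mapsto(u_3+\tau u_2/\omega)/\mu,\qquad u_i\mapsto u_{i+1}/\mu\quad(3\le i<n).$$

Put $f_{n-2}=-Bu_2$, and $f_t=E^+Bf_{t+1}\in V_{n-t}$ for $t=n-3,\dots,0$. Then $Gf_t=f_{t+1}$ and $\|f_{t+1}\|\ge\omega\mu^3\|f_t\|/C$, where $C$ depends only on $n$. Starting from the residual $f_0$, proceed as follows.

1. Perform $n-2$ null iterations, reaching the residual $f_{n-2}$.
2. The next step is $u_2$, and the new residual is $-\omega u_1$. Update column 1. The matrix becomes $B-\omega u_1e_1^T$, with determinant $1-\omega$.
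3. The next step is $\omega u_1/(1-\omega)$, and the new residual is $\omega^2u_1/(1-\omega)$. Update column 2. The matrix becomes $I+E_{\tau+\omega}$.
4. Perform a null iteration. It lands at $z$.

Both updates use a component of maximal modulus. Their ratios are at most $C\omega$, while the first $n$ ratios of the pass are all at least $\omega\mu^3/C$. By the choice of $H$, $(C\omega)^\kappa\le\omega\mu^3/C$ for all $l\ge l_0$, say. So the full iterations satisfy the stated inequalities.

Start with $\tau=0$, for which $\|B-I\|\le C/l$. After $l^{H+1}$ passes we have $\tau=l$. We add a *closing pass*, consisting of one null iteration from the residual $u_3$. It produces the residual $\mu u_2-(l+\mu\omega)u_1$, whose norm is at least $l$ if $l_0$ is large.

It remains to realize all these passes with one function. List them in order, for $l=l_0,l_0+1,\dots$, and number them $c=0,1,\dots$. The residuals of a pass can be rescaled without changing its matrices or ratios. Starting with $R_0=1/4$, choose the scales and the radii $R_c>0$ successively so that every nonzero residual $f$ of pass $c$ satisfies

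$$4R_{c+1}\le\|f\|\le R_c^{c+2}.$$

Let $v_c$ be the first residual of pass $c$, and put $z_c=\sum_{i\ge c}v_i$. Then $\|z_c\|\le R_c/2$. Take a smooth function $\chi$ that equals $0$ for $\|x\|\le1$ and $1$ for $\|x\|\ge2$, and define

$$F(x)=x-\sum_{c\ge0}v_c\,\chi(x/R_c).$$

The series converges uniformly with all its derivatives, and each term vanishes near $0$. So $F$ is smooth, $F''$ is bounded, $F(0)=0$ and $F'(0)=I$.

If $f$ is a nonzero residual of pass $c$, then $2R_{c+1}\le\|z_{c+1}+f\|\le R_c$, and hence $F(z_{c+1}+f)=f$. Thus $F$ reproduces pass $c$ from the point $z_c$. Unless it is a closing pass, it ends at $z_{c+1}$, where the next pass begins. Its last iteration is null, so the nonzero value $F(z_{c+1})=v_{c+1}$ does not affect the matrix.

In a closing pass, $\|z_{c+1}\|\le\|f\|/8$ for both residuals $f$. So the norm of the iterate is multiplied by at least $l/2$. Taking $l$ large proves the proposition. □

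The second example explains why the pivot threshold in (14) is adaptive. Let $n=2$, $F(x)=x$, $\alpha\in(0,1/\sqrt2)$ and $\lambda=1/\alpha$. Take

$$B_0^{-1}=\begin{pmatrix}1&-\lambda\\-\lambda&1\end{pmatrix},$$

and choose $x^0$ so that $s^0$ is a small multiple of $(\lambda,1)$. Null iterations produce the same multiple of $(\lambda,\lambda^2),(\lambda^3,\lambda^2),\dots$, so they diverge. At each iteration only the larger component satisfies $|s_j^k|>\alpha\|s^k\|$, and for that component $\bar s_j^k=0$. By (15), every admissible full update is singular. Hence, with null and full iterations, no single $\alpha$ serves all nonsingular $B_0$.

## 4. Conclusions

The restarts in the theorem of [6] are needed only to compensate for exceptional iterations. These can be recognized at negligible cost, since the test (2) uses only residual norms. For $n\ge3$ and $\kappa>1$, its memory is the shortest for which Theorem 2.1 holds. Skipping in place of restarting gives an affirmative answer, in every dimension, to the question in [6] about a nonrestarted implementation.

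The safeguard can be made as mild as desired. Any finite run of full iterations with nonsingular matrices and nonzero residuals is also a run of our implementation when $\kappa_0$ is large enough. The radius $\varepsilon$, however, depends on $\kappa_0$.

The results have some limits. We do not claim local convergence for the version that performs every update regardless of (2). Partial updates, used in [6] to preserve sparsity, are allowed in Theorem 2.1 but count as exceptional. The radius given by our proofs decreases very rapidly with $n$. For fixed $p$, the number $N$ in Theorem 2.2 is of order $n^3$, whereas Lemma 2.3 gives $2n$ on stretches where nothing is skipped. Better values of $\varepsilon$ and $N$, and a numerical study of the test, are left for future work.
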